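# Sharp Moment Thresholds for Learning Linear Non-Gaussian Polytree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tramontano, Monod and Drton learn a linear non-Gaussian polytree by computing the Chow–Liu tree of the sample correlations and orienting each edge with sample cumulants up to order $K$. We ask for which error distributions this algorithm, left unmodified, is consistent. For the skeleton, the critical moment has order $4/3$. When $\alpha>4/3$ moments are bounded and the dimension $p$ grows, recovery is uniformly consistent if and only if $p=o(n^{\gamma(\alpha)})$, for an explicit exponent with three regimes. Under mild regularity conditions, an edge is oriented consistently if and only if one of its endpoints has a nonzero cumulant of order $3,\dots,K$ or an *infinite* moment of order $2K$. Thus the sample algorithm can succeed where its population version has no signal.

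## 1 Introduction

In a linear structural equation model with independent non-Gaussian errors, observational data identify the underlying directed acyclic graph (Shimizu et al., 2006). When the graph is a polytree, it can also be learned cheaply. Building on Chow and Liu (1968) and Rebane and Pearl (1987), Tramontano et al. (2022) estimate the skeleton by a maximum weight spanning tree of sample correlations. They then orient each edge by checking which of two matrices of sample cumulants is closer to rank one.

Their analysis assumes log-concave errors, bounded moments up to order $2K$, and a population signal bounded away from zero. It shows that the sample algorithm imitates the population algorithm. However, the sample algorithm can be run on any data set, whether or not the population quantities exist or carry a signal. In this paper, we ask when it returns the right graph. We obtain three answers.

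1. In fixed dimension, the skeleton is recovered if the error tails are $o(t^{-4/3})$. Every law that violates this condition causes failure in a chain with three vertices (Theorem 3.2).
2. With $\alpha$ bounded moments, we find the exact growth of $p$ that skeleton recovery tolerates in the worst case, with no logarithmic gap (Theorem 3.3). Bounded variances allow $p=o(n^{1/3})$, and $p\asymp n$ is allowed exactly when $\alpha>10/3$.
3. Under mild regularity conditions, orientation is inconsistent exactly on the edges whose two endpoints have Gaussian moments up to order $K$ *and* finite moments of order $2K$ (Theorem 4.4). For example, take $K=3$ and Student errors with $d>4/3$ degrees of freedom. Although the errors are symmetric, the algorithm is consistent if and only if $d\le6$.

The closest results on the skeleton are the optimal sample sizes for Gaussian polytrees of Lou et al. (2021) and Wang et al. (2024). These concern a regime in which the sample correlations converge uniformly, whereas our thresholds lie beyond that regime. Orientation by higher moments has relied on a population asymmetry (Dodge and Rousson, 2001; Wang and Drton, 2020). In particular, the recent third-moment method of Schneider et al. (2026) excludes symmetric errors. Other methods accommodate heavy tails by design, using a common tail index (Gnecco et al., 2021), ranks (Chatterjee and Vidyasagar, 2022), or a known common error density (Shah et al., 2026). Our thresholds describe the moment algorithm and are not information-theoretic limits.

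We borrow several ideas. Davis and Resnick (1986) showed that, for heavy-tailed data, sums of cross products are of smaller order than sums of squares. Chen and Bickel (2005) and Anderson et al. (2017) showed that sample whitening can survive infinite variances, and Anderson et al. (2015) used a diverging fourth cumulant as a signal. The role of coinciding outliers is familiar from work on the largest sample correlation (Zhou, 2007).

Section 2 fixes notation and recalls the algorithm. Sections 3 and 4 treat the skeleton and the orientations, and Section 5 lists open questions. All proofs are in Appendix A.

## 2 Linear Polytree Models Without Moments

### 2.1 Structural Equations

Let $G$ be a polytree on $[p]$, that is, a directed graph whose skeleton $\mathcal S(G)$ is a tree. We write $\mathrm{pa}(j)$, $\mathrm{an}(j)$ and $\mathrm{de}(j)$ for the parents, ancestors and descendants of $j$, excluding $j$ itself. The model is
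$$X_j=\sum_{i\in \mathrm{pa}(j)}\lambda_{ij}X_i+\varepsilon_j=\sum_a b_{aj}\varepsilon_a .$$
The errors are independent and nonconstant, and all edge coefficients are nonzero. The total effect $b_{aj}$ is the product of the coefficients on the directed path from $a$ to $j$, or zero if there is no such path, and $b_{jj}=1$.

For $l\in\mathrm{de}(j)$, let $R_{jl}=X_l-b_{jl}X_j$. Uniqueness of paths gives two facts.

- $R_{jl}$ involves no error indexed by $\{j\}\cup\mathrm{an}(j)$.
- Deleting an edge $i\to j$ splits the vertices into an $i$-side and a $j$-side. Variables on the $i$-side involve only errors from that side. The residuals $R_{ij}$ and $R_{jl}$ involve only errors from the $j$-side.

### 2.2 Sample Correlations and Cumulants

We observe $n$ independent copies of $X$. For a linear combination $Z$ of the errors, $Z^{(1)},\dots,Z^{(n)}$ are its realizations, a bar denotes the sample average, and $z\in\mathbb R^n$ is the *centered* vector of realizations. In particular, $x_j$, $r_{jl}$ and $e_a$ correspond to $X_j$, $R_{jl}$ and $\varepsilon_a$. Products and powers of vectors are coordinatewise. Set
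$$\langle z,z'\rangle=\overline{zz'},\qquad \|z\|^2=\langle z,z\rangle,\qquad \mathrm{cor}(z,z')=\frac{\langle z,z'\rangle}{\|z\|\|z'\|},$$
with $0/0=0$. We write $\sigma_j=\|x_j\|$ and $\hat\rho_{ij}=\mathrm{cor}(x_i,x_j)$.

The next two facts require no moments. The first is due to Pitman (1937).

**Lemma 2.1.** *If $z,z'$ are independent centered random vectors in $\mathbb R^n$ and one of them has exchangeable coordinates, then $\mathbb E[\mathrm{cor}(z,z')^2]\le 1/(n-1)$.*

**Lemma 2.2.** *Suppose $\mathbb P(|Z-Z'|\ge 1/D)\ge 1/D$ for an independent copy $Z'$ of $Z$. Then $\mathbb P(\|z\|<s_0)\le e^{-cn}$ for $n\ge2$, where $s_0,c>0$ depend only on $D$.*

Sample cumulants are the $k$-statistics (McCullagh, 1987, Chap. 4). They are symmetric multilinear forms
$$\hat\kappa(z_1,\dots,z_k)=\sum_{\pi}c_{\pi,n}\prod_{B\in\pi}\overline{\prod_{l\in B}z_l},\qquad c_{\pi,n}=(-1)^{|\pi|-1}(|\pi|-1)!+O(1/n),\tag{2.1}$$
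where $\pi$ ranges over the partitions of $[k]$. For $k\ge2$ they are unaffected by centering. We write $z^{[a]}$ for $a$ repeated arguments, and $\hat\kappa_k(z)=\hat\kappa(z^{[k]})$.

### 2.3 The Algorithm

Fix $K\ge3$. The Chow–Liu tree $\hat{\mathcal S}$ is a maximum weight spanning tree for the weights $|\hat\rho_{ij}|$. For each of its edges, the pairwise algorithm of Tramontano et al. (2022) forms the vector $\hat v_{i\to j}$ of those minors of their cumulant matrix $A^{i\to j,K}$ that involve the first column. By multilinearity, its entries are
$$\frac n{n-1}\,\hat\kappa\Big(x_i^{[m-1]},\,x_j^{[k-m]},\ \|x_i\|^2x_j-\langle x_i,x_j\rangle x_i\Big),\qquad 3\le k\le K,\ \ 2\le m\le k.\tag{2.2}$$
The edge is oriented $i\to j$ if $\hat v_{i\to j}$ has smaller Euclidean norm than $\hat v_{j\to i}$. Ties are broken arbitrarily, and $\hat G$ denotes the output.

## 3 Learning the Skeleton from Heavy-Tailed Data

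### 3.1 A Criterion in Terms of the Sample

Heavy tails can push the sample correlations of edges to $0$ or $\pm1$. We therefore compare sample correlations directly with one another. Consider the condition
$$|\lambda_{ij}|\ge 1/D\ \text{ for all edges},\qquad \sum_a|b_{aj}|\le D\ \text{ for all }j.\tag{3.1}$$
Every fixed model satisfies it for some $D$. It bounds the in-degrees by $D^2$, but restricts neither the out-degrees nor the depth.

**Proposition 3.1.** *Given $D,s_0>0$, there is $c_0>0$ with the following property. Suppose that (3.1) holds and that a sample satisfies, for some $\delta$ and $\Delta$:*

*(a) $s_0\le\|e_a\|\le\Delta$ for all $a$;*

*(b) whenever $z=\sum\beta_ae_a$ and $z'=\sum\beta'_ae_a$ with $\beta,\beta'$ of disjoint support,*
$$|\langle z,z'\rangle|\le\delta\,(\|z\|+\|\beta\|_1)(\|z'\|+\|\beta'\|_1);$$

*(c) $\delta\Delta\le c_0$;*

*(d) $|b_{jl}|\,\sigma_j^2\,|\mathrm{cor}(x_i,r_{jl})|\le c_0$ whenever $i\to j$ and $l\in\mathrm{de}(j)$.*

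*Then $\mathcal S(G)$ is the unique maximum weight spanning tree.*

Condition (c) says that the weakest edge, whose correlation can be as small as $1/\Delta$, exceeds all spurious correlations. Condition (d) prevents a descendant of $j$ from replacing $j$ as the neighbor of $i$.

### 3.2 Fixed Dimension

**Theorem 3.2.** *If every error satisfies*
$$t^{4/3}\,\mathbb P(|\varepsilon_a|>t)\to0\qquad(t\to\infty),\tag{3.2}$$
*then $\mathbb P(\hat{\mathcal S}=\mathcal S(G))\to1$. Conversely, consider $1\to2\to3$ with coefficients $1/2$ and standard Gaussian $\varepsilon_1,\varepsilon_3$. If $\varepsilon_2$ has any law violating (3.2), then $\mathbb P(\hat{\mathcal S}=\mathcal S(G))\not\to1$.*

The exponent has an informal explanation. If $\|e_2\|=\Delta$ is large, then $\hat\rho_{12}$ has order $\Delta^{-1}$ and $1-\hat\rho_{23}$ has order $\Delta^{-2}$. The product formula for correlations thus predicts a margin of order $\Delta^{-3}$ between $\hat\rho_{12}$ and $\hat\rho_{13}$. The sampling error in that formula has order $n^{-1/2}\Delta^{-1}$. The two balance at $\Delta=n^{1/4}$, which corresponds to tail index $4/3$.

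### 3.3 Growing Dimension

Let $\mathcal P(p,\alpha,D)$ be the class of polytree models on $[p]$ that satisfy (3.1) and
$$\mathbb E|\varepsilon_a|^\alpha\le D,\qquad \mathbb P(|\varepsilon_a-\varepsilon_a'|\ge1/D)\ge1/D\qquad\text{for all }a,$$
where $\varepsilon_a'$ is an independent copy of $\varepsilon_a$. Define
$$\gamma(\alpha)=\begin{cases}\dfrac{3\alpha}{4}-1,& \dfrac43<\alpha\le \dfrac53,\\[2mm] \dfrac{\alpha-1}{\alpha+1},& \dfrac53\le\alpha\le2,\\[2mm] \dfrac\alpha2-\dfrac23,&\alpha\ge2.\end{cases}$$

**Theorem 3.3.** *Let $\alpha>4/3$, let $D$ be a sufficiently large constant depending on $\alpha$, and let $p=p_n\ge3$. Then*
$$\sup_{\mathcal P(p,\alpha,D)}\mathbb P\big(\hat{\mathcal S}\ne\mathcal S(G)\big)\to0\quad\Longleftrightarrow\quad p=o\big(n^{\gamma(\alpha)}\big).$$

In the first regime, failure is caused by one outlier of size $n^{3/4}$. In the other two, one outlier weakens an edge, while two further outliers coincide in one observation and create a competing edge across it.

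For $\alpha>2$, uniform convergence of the sample correlations already breaks down when $p\gg n^{\alpha/2-1}$, because the data can then contain an entry of size $(np)^{1/\alpha}\gg\sqrt n$. The Chow–Liu tree tolerates a further factor of $n^{1/3}$ in the dimension.

## 4 Learning Orientations from Heavy-Tailed Data

In this section the model is fixed and $n\to\infty$.

**Definition 4.1.** A random variable $Z$ is *$K$-silent* if $\mathbb EZ^{2K}<\infty$ and its cumulants of orders $3,\dots,K$ vanish. It is *non-lacunary* if it is bounded or if
$$\mathbb P(|Z|>t)=o\big(\mathbb P(|Z|>t^c)\big)\qquad\text{for every }c\in(0,1).$$

Non-lacunarity only excludes tails that stay nearly flat over very long ranges. It holds for log-concave laws, log-normal laws, and regularly varying tails with positive index.

For a nonzero vector $z$, put
$$\nu(z)=\|z^{K-1}\|,\qquad H(z)=\big(\nu(z)/\|z\|\big)^{1/(K-2)}.$$
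Our first lemma bounds mixed sample cumulants using only powers up to $K-1$.

**Lemma 4.2.** *Let $X$ and $R$ be independent and nonconstant, and let $H=\max\{H(x),H(r)\}$. For $a,b\ge1$ with $a+b\le K$,*
$$\hat\kappa(x^{[a]},r^{[b]})=O_P\big(n^{-1/2}\|x\|\|r\|H^{K-2}\big).$$

A pure sample cumulant of order $K$ contains a sum of $K$th powers. The second lemma shows that, when these powers have infinite variance, the cumulant is unlikely to be small, whatever its population value.

**Lemma 4.3.** *Let $Z$ be non-lacunary with $\mathbb EZ^{2K}=\infty$ and $\mathbb E|Z|^q<\infty$ for some $q\in(1,2)$. Put $\theta=2-q$ and $\ell(z)=\|z\|^2+\nu(z)^{\theta/(K-1)}$. Then*
$$\frac{\sqrt n\,|\hat\kappa_K(z)|}{\nu(z)\,\ell(z)}\to\infty\quad\text{in probability.}$$

The minors for the correct orientation cancel the pure cumulants to leading order, whereas those for the wrong orientation retain them. This leads to the following dichotomy.

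**Theorem 4.4.** *Suppose the errors have a finite moment of some order $q>1$, and let $i\to j$ be an edge of $G$.*

*(i) If the errors are non-lacunary and at least one of $X_i,X_j$ is not $K$-silent, then $\|\hat v_{i\to j}\|_2/\|\hat v_{j\to i}\|_2\to0$ in probability, and the edge is oriented correctly with probability tending to one.*

*(ii) If the errors have infinite support and both $X_i$ and $X_j$ are $K$-silent, then*
$$\liminf_n\mathbb P\big(\|\hat v_{i\to j}\|_2>\|\hat v_{j\to i}\|_2\big)>0.$$

Examples A.2 and A.3 show that neither non-lacunarity nor the support condition can simply be dropped. Together, Theorems 3.2 and 4.4 characterize the whole algorithm.

**Corollary 4.5.** *Suppose the errors are non-lacunary, have infinite support, and satisfy (3.2). Then $\mathbb P(\hat G=G)\to1$ if and only if no edge of $G$ joins two $K$-silent variables.*

**Example 4.6.** Let $K=3$, and let $\varepsilon_a$ be Student distributed with $d_a>4/3$ degrees of freedom. Then $X_j$ is $3$-silent exactly when $d_a>6$ for all $a\in\{j\}\cup\mathrm{an}(j)$. Hence $\hat G$ is consistent if and only if every vertex $j$ with a parent has some $a\in\{j\}\cup\mathrm{an}(j)$ with $d_a\le6$.

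If all $d_a$ lie in $(3,6]$, then every third cumulant exists and is zero. Both population matrices then have rank one on every edge, yet the sample algorithm recovers all orientations. In a rooted tree, one such error at the root suffices, even if all other errors are Gaussian.

## 5 Conclusion

The population version of the algorithm does not determine when its sample version works. The skeleton can be recovered when correlations do not exist or are not estimated uniformly well. Orientations can be recovered from the fluctuations of sample cumulants whose population values vanish. Two questions remain open here.

*How fast may the dimension grow in the orientation step?* Theorem 4.4 concerns a fixed model. An analogue of Theorem 3.3 would require a quantitative form of Lemma 4.3.

*Does the dichotomy extend beyond polytrees?* The statistics of Wang and Drton (2020) resemble (2.2), but are applied to estimated regression residuals. It would be useful to know whether the moment of order $2K$ plays the same role there.

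## A Lemmas and Proofs

The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$ or on a growing $p$.

We use two classical results for i.i.d. copies of a variable $\xi$. The Fuk–Nagaev inequalities (Nagaev, 1979) give, for $y>0$ and $L\ge1$,
$$\mathbb P(\bar\xi>y)\le n\,\mathbb P(\xi>ny/L)+(e\,\mathbb E\xi/y)^L\qquad\text{if }\xi\ge0,\tag{A.1}$$
$$\mathbb P(|\bar\xi|>y)\le n\,\mathbb P(|\xi|>ny/L)+2\Big(\frac{eL\,\mathbb E\xi^2}{ny^2}\Big)^L\qquad\text{if }\mathbb E\xi=0.\tag{A.2}$$
The concentration function inequality of Esseen (1968) gives, for $y>0$, an independent copy $\xi'$, and an absolute constant $C$,
$$\sup_a\mathbb P(a\le n\bar\xi\le a+y)\le C\Big(n\,\mathbb E\min\{(\xi-\xi')^2/y^2,1\}\Big)^{-1/2}.\tag{A.3}$$

### A.1 Section 2

*Proof of Lemma 2.1.* Let $z'$ be exchangeable, and condition on $z$ and on the multiset of entries of $z'$. We may assume $\|z\|=\|z'\|=1$. Then $\mathbb E[z_t'^2]=1$ and $\mathbb E[z'_sz'_t]=-1/(n-1)$ for $s\ne t$. Since $\sum_{s\ne t}z_sz_t=-n$, we obtain $\mathbb E(\sum_tz_tz'_t)^2=n^2/(n-1)$. ∎

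*Proof of Lemma 2.2.* We have $n\|z\|^2\ge\frac12\sum_{t\le n/2}(Z^{(2t-1)}-Z^{(2t)})^2$. By Hoeffding's inequality, with probability at least $1-e^{-cn}$, a fraction $1/(2D)$ or more of these differences have absolute value at least $1/D$. ∎

### A.2 Section 3

*Proof of Proposition 3.1.* Here $c,C$ depend only on $D$ and $s_0$. We take $c_0$ small enough for each of the finitely many comparisons below. Note that $\delta\le c_0/s_0$.

**Step 1: combinations of two variables.** Call a nontrivial combination $z=\vartheta x_k+\vartheta'x_l$ with $k\neq l$ a *pair combination*, and let $\beta$ be its vector of error coefficients. We may assume $k\notin\mathrm{an}(l)$. Then $\beta_k=\vartheta$ and $\beta_l=\vartheta'+\vartheta b_{lk}$, so
$$\|\beta\|_1/D\le|\vartheta|+|\vartheta'|\le(2+D)\|\beta\|_\infty .$$
Choose $a$ with $|\beta_a|=\|\beta\|_\infty$. Applying (b) to $z-\beta_ae_a$ and $e_a$ gives
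$$|\beta_a|\|e_a\|^2\le\|z\|\|e_a\|+C\delta\big(\|z\|+|\beta_a|\|e_a\|\big)\|e_a\|.$$
Thus $\|z\|\ge|\beta_a|\|e_a\|/2$, and therefore
$$\|\vartheta x_k+\vartheta'x_l\|\ge c(|\vartheta|+|\vartheta'|).\tag{A.4}$$
In particular, $c\le\sigma_k\le D\Delta$ and $\|r_{jl}\|\ge c$. Moreover, $\|\beta\|_1\le C\|z\|$. So, by (b), two pair combinations that share no error have absolute correlation at most $\delta_1:=C\delta$. This step uses only (a)–(c).

**Step 2: edge correlations.** Put $u_k=x_k/\sigma_k$, fix an edge $i\to j$, and let $\rho=|\hat\rho_{ij}|$. Write
$$u_j=f_1u_i+s_1w,\qquad w=r_{ij}/\|r_{ij}\|,\qquad f_1=\lambda_{ij}\sigma_i/\sigma_j .$$
Since $|\langle u_i,w\rangle|\le\delta_1\le1/2$, we have $f_1^2+s_1^2\le2$. As $|f_1|\ge c/\Delta$, condition (c) gives
$$\rho\ge|f_1|-2\delta_1\ge c\,\sigma_i/\sigma_j\ge c/\Delta.\tag{A.5}$$

By the cycle property of spanning trees, it suffices to show $|\hat\rho_{kl}|<\rho$ for $k$ on the $i$-side and $l$ on the $j$-side with $(k,l)\ne(i,j)$. If $l\notin\{j\}\cup\mathrm{de}(j)$, then $X_k$ and $X_l$ share no error, so $|\hat\rho_{kl}|\le\delta_1<\rho$. Assume from now on that $l\in\{j\}\cup\mathrm{de}(j)$.

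**Step 3: the two ends of the path.** Write $u_k=\cos\phi\,u_i+\sin\phi\,u^\perp$ with $\phi\in[0,\pi)$. If $k=i$, take $\phi=0$ and $u^\perp=0$. If $k\ne i$, then $u^\perp$ is a unit pair combination of $x_k,x_i$ orthogonal to $u_i$, and (A.4) gives $\sin\phi=\mathrm{dist}(u_i,\mathbb Ru_k)\ge c/\sigma_i$. By (A.5) and (c),
$$\rho\sin\phi\ge c/\Delta>8\delta_1\qquad(k\ne i).\tag{A.6}$$

Next write $u_l=f_2u_j+s_2w'$. If $l=j$, take $f_2=1$, $s_2=0$ and $w'=0$. Otherwise take $w'=r_{jl}/\|r_{jl}\|$ and $s_2=\|r_{jl}\|/\sigma_l\ge c/\Delta$. We claim that
$$|f_2|\le1-s_2^2/4,\qquad|\langle u_i,w'\rangle|\le\rho s_2/8.\tag{A.7}$$
Only $l\ne j$ needs proof. As before, $f_2^2+s_2^2\le2$. Hence $f_2^2\le1-s_2^2+4s_2\delta_1\le1-s_2^2/2$, which gives the first bound. If $s_2\ge1/2$, the second follows from $\delta_1\le\rho/16$. If $s_2<1/2$, the triangle inequality gives $\sigma_l\le2|b_{jl}|\sigma_j$. Then $\rho s_2\ge c/(|b_{jl}|\sigma_j^2)$, and the second bound follows from (d).

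**Step 4: comparison.** We have the identity
$$\hat\rho_{kl}=\cos\phi\,\big(f_2\hat\rho_{ij}+s_2\langle u_i,w'\rangle\big)+\sin\phi\,\langle u^\perp,\,f_2s_1w+s_2w'\rangle .$$
The vector $u^\perp$ involves only errors from the $i$-side, while $w$ and $w'$ involve only errors from the $j$-side. By (A.7),
$$|\hat\rho_{kl}|\le\rho\,|\cos\phi|\,(1-s_2^2/8)+4\delta_1\sin\phi .$$
If $k=i$, then $s_2>0$ and the right side is less than $\rho$. If $k\ne i$, it is at most $\rho-\sin\phi\,(\tfrac12\rho\sin\phi-4\delta_1)$, which is less than $\rho$ by (A.6). ∎

We record two ways to verify (b). First, it holds with $\delta=\max_{a\ne a'}|\langle e_a,e_{a'}\rangle|$. Second, let $F^2=\sum_{a\ne a'}\mathrm{cor}(e_a,e_{a'})^2$ and $\tilde\beta_a=\beta_a\|e_a\|$. If $F\le1/2$, then $\|z\|^2\ge\|\tilde\beta\|_2^2/2$ and $|\langle z,z'\rangle|\le F\|\tilde\beta\|_2\|\tilde\beta'\|_2$. In that case (b) holds with
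$$\delta=2F,\qquad\text{where }\mathbb EF^2\le p^2/(n-1)\text{ by Lemma 2.1.}\tag{A.8}$$

**Lemma A.1.** *Let $x_1,e_2,e_3$ be independent centered vectors, where $x_1$ and $e_3$ are centered Gaussian samples with variances in $[1,2]$. Put $x_2=x_1/2+e_2$ and $x_3=x_2/2+e_3$. For every $\eta>0$ there are $c,n_0>0$ such that, for $n\ge n_0$,*
$$\mathbb P(\|e_2\|\ge\eta n^{1/4})\ge\eta\quad\Longrightarrow\quad\mathbb P(|\hat\rho_{13}|>|\hat\rho_{12}|)\ge c .$$

*Proof.* Put $u_k=x_k/\sigma_k$ and $\rho=\hat\rho_{12}$. Write $u_3=\cos\psi\,u_2+\sin\psi\,w$ with $\psi\in(0,\pi)$ and $w$ a unit vector orthogonal to $u_2$. The vector $e_3$ is isotropic Gaussian in the space of centered vectors. So, given $x_1,x_2,\psi$, the vector $w$ is uniform on the unit sphere of an $(n-2)$-dimensional space. Hence
$$\hat\rho_{13}=\rho\cos\psi+\sin\psi\sqrt{1-\rho^2}\,\zeta_n,$$
where $\zeta_n$ is symmetric and independent of $(\rho,\psi)$, and $\sqrt n\,\zeta_n$ converges in law to $N(0,1)$. When the two terms have the same sign,
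$$|\hat\rho_{13}|-|\rho|\ge\sin\psi\big(\sqrt{1-\rho^2}\,|\zeta_n|-|\rho|\sin\psi\big).$$
We also have
$$\sin\psi\le\frac{2\|e_3\|}{\sigma_2},\qquad|\rho|\le\frac{\sigma_1/2+\|e_2\|\,|\mathrm{cor}(x_1,e_2)|}{\sigma_2},\qquad\sigma_2\ge\|e_2\|-\sigma_1/2 .$$
By the hypothesis and Lemma 2.1, both $\sin\psi$ and $|\rho|$ are at most $Cn^{-1/4}$ with probability at least $\eta/2$. Given this event, $\zeta_n$ has the required sign and satisfies $|\zeta_n|>2C^2n^{-1/2}$ with probability bounded below. ∎

*Proof of Theorem 3.2.* Under (3.2), we have $n\mathbb P(|\varepsilon_a|>n^{3/4})\to0$ and
$$\mathbb E[\varepsilon_a^2;|\varepsilon_a|\le n^{3/4}]\le\int_0^{n^{3/4}}2t\,\mathbb P(|\varepsilon_a|>t)\,dt=o(n^{1/2}).$$
Thus $\Delta:=\max_a\|e_a\|=o_P(n^{1/4})$. Lemma 2.2 gives (a), and (A.8) gives (b) and (c), with probability tending to one. By Lemma 2.1, the left side of (d) is $O_P(\Delta^2n^{-1/2})=o_P(1)$. Proposition 3.1 applies.

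Conversely, suppose $\mathbb P(|\varepsilon_2|>t_k)\ge\eta t_k^{-4/3}$ along a sequence $t_k\to\infty$, and let $n=\lceil t_k^{4/3}\rceil$. With probability at least $1-e^{-\eta}-o(1)$, one realization of $|\varepsilon_2|$ exceeds $t_k$ and another is at most $t_k/2$. Then $n\|e_2\|^2\ge t_k^2/8$, so $\|e_2\|\ge cn^{1/4}$. By Lemma A.1, the skeleton fails to have maximum weight with probability bounded below. ∎

*Proof of Theorem 3.3: sufficiency.* Let $p=o(n^{\gamma(\alpha)})$ and $\Delta=\max_a\|e_a\|$. We show that (a)–(d) hold with probability tending to one, uniformly over the class. Condition (a) follows from Lemma 2.2 and a union bound. By Minkowski's inequality, all $X_j$ and $R_{jl}$ have $\alpha$th absolute moment at most $C$.

**The case $\alpha\le2$.** Here $\gamma(\alpha)=\min\{3\alpha/4-1,(\alpha-1)/(\alpha+1)\}$. Subadditivity of $y\mapsto y^{\alpha/2}$ gives
$$\mathbb E\|z\|^\alpha\le n^{1-\alpha/2}\,\mathbb E|Z|^\alpha .\tag{A.9}$$
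Hence $\Delta=O_P(p^{1/\alpha}n^{1/\alpha-1/2})$. As $p=o(\sqrt n)$, we may use (A.8), and
$$\delta\Delta=O_P\big(p^{1+1/\alpha}n^{1/\alpha-1}\big)=o_P(1).$$

For (d), fix $j$ and condition on the realizations of the errors indexed by $\{j\}\cup\mathrm{an}(j)$. This fixes $\sigma_j$ and $x_i$ for all $i\in\mathrm{pa}(j)$, and leaves the law of each $r_{jl}$ unchanged. Put $B_j=\sum_lb_{jl}^2\ge1$. By Lemma 2.1, Markov's inequality and a union bound over $(i,l)$, the conditional probability that (d) fails at $j$ is at most
$$\min\{1,\,CB_j\sigma_j^4/n\}\le(CB_j\sigma_j^4/n)^{\alpha/4}\le CB_j\,\sigma_j^\alpha\,n^{-\alpha/4}.$$
By (3.1), $\sum_jB_j\le D^2p$. So, by (A.9), condition (d) fails with probability at most $Cp\,n^{1-3\alpha/4}\to0$.

**The case $\alpha>2$.** We may center the errors, which changes only the constant in the moment bound. Put $\omega=n^{1/(3\alpha)}\le n^{1/6}$. In each use of (A.1) or (A.2) below, the last term is $O(n^{-cL})$, and there are polynomially many events. We fix $L$ so large that these terms are negligible. Markov's inequality for the first terms gives the following bounds.

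| Event | Choice of $\xi$ | Failure probability, up to $o(1)$ |
|---|---|---|
| $\Delta\le\eta\omega$, for fixed $\eta>0$ | $\varepsilon_a^2$ | $C_\eta\,p\,n^{2/3-\alpha/2}$ |
| $\lvert\overline{\varepsilon_a\varepsilon_{a'}}\rvert\le\omega^{-1}$ for all $a\ne a'$ | $\varepsilon_a\varepsilon_{a'}$ | $Cp^2n^{4/3-\alpha}$ |
| $\lvert\bar\varepsilon_a\rvert\le\omega^{-2}$ for all $a$ | $\varepsilon_a$ | $Cp\,n^{5/3-\alpha}$ |
| $\lvert b_{jl}\overline{X_iR_{jl}}\rvert\le\omega^{-2}$ for all triples in (d) | $b_{jl}X_iR_{jl}$ | $Cp\,n^{5/3-\alpha}$ |

The second and fourth rows use independence of the two factors. The fourth also uses $\sum_{j,l}|\mathrm{pa}(j)|\,|b_{jl}|^\alpha\le Cp$. All four bounds tend to zero because $p=o(n^{\alpha/2-2/3})$.

On these events, (b) holds with $\delta=2/\omega$, and (c) holds for small $\eta$. Moreover, $|\bar X_i|$ and $|\bar R_{jl}|$ are at most $C\omega^{-2}$, so $|b_{jl}\langle x_i,r_{jl}\rangle|\le C\omega^{-2}$. By (A.4), the left side of (d) is at most $C\Delta^2\omega^{-2}\le C\eta^2$. Choosing $\eta$ small completes the proof. ∎

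*Proof of Theorem 3.3: necessity.* Work along a subsequence on which $p\ge\eta n^{\gamma(\alpha)}$ for some $\eta>0$. All edge coefficients will be $1/2$. An error *with spikes $(M,\pi)$* is a standard Gaussian plus $M$ times an independent Bernoulli$(\pi)$ variable. All other errors are standard Gaussian. We always have $\pi M^\alpha\le1$, so the models below belong to $\mathcal P(p,\alpha,D)$ for $D$ large in terms of $\alpha$.

**The case $\alpha\le5/3$.** Take the path $1\to\dots\to p$, and give each interior vertex spikes with
$$\pi=\frac1{n(p-2)},\qquad M=\pi^{-1/\alpha}\ge cn^{3/4}.$$
With probability tending to $1/e$, the whole sample contains exactly one spike. Condition on its position, say at vertex $j$. Then $\|e_j\|\ge cn^{1/4}$ with probability tending to one, and $x_{j-1}$ is a Gaussian sample with variance in $[1,4/3]$. Lemma A.1 applies to $j-1\to j\to j+1$.

**The case $\alpha>5/3$.** Let $m=\lfloor\eta n^{\gamma(\alpha)}/4\rfloor$, and start from
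$$v_0\to v_1\to\dots\to v_m\leftarrow v'.$$
Attach a set $A$ of $m$ children to $v_0$ and a set $B$ of $m$ children to $v'$. Any remaining vertices are further children of $v_0$. Put $\bar\alpha=\max\{\alpha,2\}$. Give $v_1,\dots,v_m$ spikes $(M,\pi)$ and the vertices in $A\cup B$ spikes $(M',\pi')$, where
$$\pi=\frac{\chi}{mn},\quad M=\pi^{-1/\alpha},\qquad\pi'=\frac1{m\sqrt n},\quad M'=\pi'^{-1/\bar\alpha}.$$
Let $d=M'^2/n$. Then $d=m/\sqrt n$ if $\alpha\le2$, and $d\asymp n^{-1/(3\alpha)}$ otherwise. In both cases $n^{-1/2}\ll d\ll1$. Furthermore,
$$dM/\sqrt n=\chi^{-1/\alpha}\,m^{2/\bar\alpha+1/\alpha}\,n^{1/\bar\alpha+1/\alpha-3/2}.$$
By the definition of $\gamma(\alpha)$, this converges to a positive multiple of $\chi^{-1/\alpha}$. Choose the constant $\chi$ so that the limit is $20$.

We first find a weak edge. With probability tending to $\chi e^{-\chi}$, there is exactly one spike among $v_1,\dots,v_m$. Condition on its position, say at $v_j$. Since $1\ll M/\sqrt n\ll\sqrt n$,
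$$\sigma_{v_j}=(1+o_P(1))\,M/\sqrt n,\qquad\langle x_{v_{j-1}},x_{v_j}\rangle=\sigma_{v_{j-1}}^2/2+o_P(1).$$
As $x_{v_{j-1}}$ is a Gaussian sample with variance in $[1,4/3]$, it follows that $|\hat\rho_{v_{j-1}v_j}|\le\sqrt n/M\le d/19$ with probability tending to one.

We next find a competing pair. Call $(a,b,t)\in A\times B\times[n]$ a *collision* if $a$ and $b$ both have a spike in observation $t$. In a given observation, each of $A$ and $B$ contains a spike with probability $(1+o(1))n^{-1/2}$. So a collision exists with probability tending to $1-1/e$.

Let $N_a$ be the number of spikes at $a$. The expected number of collisions is $m^2n\pi'^2=1$. By Markov's inequality, the expected number of collisions with $N_a+N_b>2+10n\pi'$ is at most $1/5$. Hence, for large $n$, with probability at least $1/3$ there is a collision with $N_a+N_b\le2+10n\pi'$.

Condition on such a spike pattern, and let $h_a,h_b$ be the centered spike vectors of the colliding pair. Since $\pi'M'^2\le1$ and $N_aN_b=o(n)$,
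$$\|h_a\|^2,\|h_b\|^2\le2d+10\le11,\qquad\langle h_a,h_b\rangle\ge d\,(1-N_aN_b/n)=(1-o(1))\,d .$$
The Gaussian parts of $x_a$ and $x_b$ are independent with variance $5/4$. They add $5/4+o_P(1)$ to each squared norm and $O_P(n^{-1/2})=o_P(d)$ to the inner product. Thus $\hat\rho_{ab}\ge d/13$ with probability tending to one.

The two spike events are independent, and the weak edge lies on the path from $a$ to $b$. So $\mathcal S(G)$ fails to have maximum weight with probability bounded below. ∎

### A.3 Section 4

For a bounded random variable $W$ that is not almost surely zero, let $H=(\mathbb EW^{2K-2}/\mathbb EW^2)^{1/(2K-4)}$. Then, for $1\le a\le K-1$ and $1<q<2$,
$$\mathbb EW^{2a}\le\mathbb EW^2\cdot H^{2a-2},\qquad\mathbb EW^2\le H^2,\qquad\mathbb EW^2\le\mathbb E|W|^q\cdot H^{2-q}.\tag{A.10}$$
The middle inequality is Jensen's. The other two are Jensen's inequality under the measure with density $W^2/\mathbb EW^2$. If $W$ is a uniformly chosen coordinate of $z$, then $H=H(z)$.

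*Proof of Lemma 4.2.* Consider a term of (2.1) whose $l$th block contains $a_l$ copies of $x$ and $b_l$ copies of $r$. Lemma 2.1, applied to the centered versions of $x^{a_l}$ and $r^{b_l}$, gives
$$\overline{x^{a_l}r^{b_l}}=\overline{x^{a_l}}\ \overline{r^{b_l}}+O_P(n^{-1/2})\,\|x^{a_l}\|\|r^{b_l}\| .$$
The first term on the right is at most $\|x^{a_l}\|\|r^{b_l}\|$ in absolute value.

Replace each block average by this first term, and each $c_{\pi,n}$ by its limit. The result is a mixed cumulant of the product of the two empirical distributions, so it is zero. For each partition, the replacement error is $O_P(n^{-1/2})\prod_l\|x^{a_l}\|\|r^{b_l}\|$. By the first two inequalities in (A.10), the product is at most $\|x\|\|r\|H^{a+b-2}$. Finally, $H\ge\|x\|\ge c$ with probability tending to one, by Lemma 2.2. ∎

*Proof of Lemma 4.3.* **Step 1: truncation.** Fix $\eta\in(0,1)$. By continuity, for large $n$ we can choose $T=T_n\to\infty$ with
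$$n\,\mathbb E\min\{|Z/T|^{2K-2},1\}=\eta .$$
With probability at least $1-\eta$, all realizations satisfy $|Z^{(t)}|\le T$. The stochastic bounds in this step hold on that event, and are obtained by replacing $Z$ with $Z\mathbf 1\{|Z|\le T\}$. Define
$$h=T^{K-1},\qquad\mu_a=\mathbb E[|Z|^a;|Z|\le T],\qquad\mu=\mathbb E\min\{Z^{2K-2},h^2\}=\eta h^2/n,$$
$$H_*=(\mu_{2K-2}/\mu_2)^{1/(2K-4)},\qquad\ell_*=H_*^\theta .$$
We have $\mu_{2K-2}\le\mu$ and $\mu_2,\mu\ge c$. By (A.10),
$$c\le H_*\le T,\qquad\mu_2\le C\ell_*,\qquad\mu_{2K-2}\le H_*^{2K-2}.$$
Centering at most doubles an $L^s$ norm. So Markov's inequality gives $\nu(z)=O_P(\mu_{2K-2}^{1/2})$ and $\ell(z)=O_P(\ell_*)$. Therefore
$$\sqrt n\,\nu(z)\,\ell(z)=O_P(\ell_*h).\tag{A.11}$$

Now apply (2.1) to the uncentered realizations. For $a\le K-1$, the average $\overline{Z^a}$ differs by $O_P((\mu_{2a}/n)^{1/2})$ from a deterministic number of size at most $\mu_{2a}^{1/2}$. If $a_1+\dots+a_f=K$ with $f\ge2$, then (A.10) gives
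$$\prod_l\mu_{2a_l}^{1/2}\le\mu_2^{f/2}H_*^{K-f}\le\mu_2H_*^{K-2}=(\mu_2\mu_{2K-2})^{1/2}\le C\ell_*h/\sqrt n .$$
Each product of two or more averages is thus within $O_P(\ell_*h/n)$ of a deterministic number. Consequently,
$$n\hat\kappa_K(z)=c_n\sum_t(Z^{(t)})^K-a_n+O_P(\ell_*h),\tag{A.12}$$
with deterministic $a_n$ and $c_n\to1$.

**Step 2: reduction to a moment comparison.** Put $\Psi=\mathbb E\min\{Z^{2K}/\ell_*^2,h^2\}$. We show in Step 3 that $\Psi/\mu\to\infty$.

Let $\xi=Z^K$, and choose $y_0$ with $\mathbb P(|\xi|\le y_0)\ge1/2$. Restricting to the event $|\xi'|\le y_0$ shows that
$$\mathbb E\min\{(\xi-\xi')^2,y^2\}\ge\tfrac14\,\mathbb E\min\{\xi^2,y^2\}-y_0^2 .$$
For $y=\ell_*h$, the bracket in (A.3) is therefore at least $(\eta/\mu)(\Psi/4-C)$, which tends to infinity. So, for every fixed $L$, the probability that $\sum_t(Z^{(t)})^K$ lies in an interval of length $L\ell_*h$ tends to zero, uniformly over intervals.

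By (A.11) and (A.12), the probability that the ratio in the lemma is below any fixed bound has limit superior at most $\eta$. As $\eta$ is arbitrary, the lemma follows.

**Step 3: proof that $\Psi/\mu\to\infty$.** If $\mathbb EZ^{2K-2}<\infty$, then $\mu$ and $\ell_*$ are bounded, while $\Psi\to\infty$ because $\mathbb EZ^{2K}=\infty$.

Otherwise $H_*\to\infty$. Fix $L>1$. For large $n$ we have $L\ell_*\le LT^\theta\le T/L$, and we split the expectation defining $\mu$ into three ranges.

- The range $|Z|\le L\ell_*$ contributes at most $(L\ell_*)^{2K-4}\mu_2=(LH_*^{\theta-1})^{2K-4}\mu_{2K-2}=o(\mu)$.
- On the range $L\ell_*<|Z|\le T/L$, we have $Z^{2K-2}\le L^{-2}\min\{Z^{2K}/\ell_*^2,h^2\}$. It contributes at most $\Psi/L^2$.
- The range $|Z|>T/L$ contributes at most $h^2\,\mathbb P(|Z|>T/L)$. Since $\Psi\ge h^2\,\mathbb P(|Z|>T^{(K-1+\theta)/K})$ and $\theta<1$, this is $o(\Psi)$ by non-lacunarity.

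Hence $\liminf\Psi/\mu\ge L^2$, and $L$ is arbitrary. ∎

*Proof of Theorem 4.4.* We may assume $q<2$. Write $X=X_i$, $R=R_{ij}$ and $Y=X_j=\lambda X+R$. The variables $X$ and $R$ are independent and nonconstant. By additivity of cumulants, $X$ and $Y$ are both $K$-silent if and only if $X$ and $R$ are.

Put $\sigma=\|x\|$ and $\tau=\|r\|$. The last argument in (2.2) equals
$$\sigma^2r-\langle x,r\rangle x\quad\text{for }i\to j,\qquad\langle r,y\rangle x-\langle x,y\rangle r\quad\text{for }j\to i.\tag{A.13}$$

**Part (i), finite moments of order $2K$.** Suppose $\mathbb EX^{2K}$ and $\mathbb ER^{2K}$ are finite. The minors then converge to their population values, so $\hat v_{i\to j}\to0$. The entries of $\hat v_{j\to i}$ with $m=k-1$ and $m=k$ converge to
$$\lambda^{k-2}\,\mathrm{var}(R)\,\kappa_k(X)\qquad\text{and}\qquad\lambda^{k-1}\,\mathrm{var}(R)\,\kappa_k(X)-\lambda\,\mathrm{var}(X)\,\kappa_k(R),$$
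where $\kappa_k$ is the population cumulant. For some $k\in\{3,\dots,K\}$, these are not both zero.

**Part (i), an infinite moment of order $2K$.** Non-lacunarity is preserved by scaling. It is also preserved by independent sums, because for large $t$,
$$\tfrac12\max\{\mathbb P(|Z|>2t),\mathbb P(|Z'|>2t)\}\le\mathbb P(|Z+Z'|>t)\le\mathbb P(|Z|>t/2)+\mathbb P(|Z'|>t/2).$$
So $X$ and $R$ are non-lacunary.

By Lemma 2.2, $\sigma,\tau\ge c$ with probability tending to one, and the same then holds for $\nu(x)$ and $\nu(r)$. By (A.9) with exponent $q$, both $\sigma$ and $\tau$ are $o_P(\sqrt n)$. As $\langle x,r\rangle=O_P(n^{-1/2}\sigma\tau)$, we obtain
$$\langle r,y\rangle=(1+o_P(1))\,\tau^2,\qquad\langle x,y\rangle=(1+o_P(1))\,\lambda\sigma^2.\tag{A.14}$$
With $H=\max\{H(x),H(r)\}$, define the noise and signal levels
$$N=n^{-1/2}(\sigma^2+\tau^2)\,\sigma\tau H^{K-2},\qquad S=\tau^2|\hat\kappa_K(x)|+\sigma^2|\hat\kappa_K(r)| .$$

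Expand (2.2) using $y=\lambda x+r$ and (A.13). By Lemma 4.2, every term containing a mixed cumulant is $O_P(N)$. In $\hat v_{i\to j}$, the only other terms are bounded multiples of $\langle x,r\rangle\hat\kappa_k(x)$. These are also $O_P(N)$, since
$$|\hat\kappa_k(x)|\le C\,\overline{|x|^k}\le C\|x\|\|x^{k-1}\|\le C\sigma^2H^{k-2}.$$
Thus $\|\hat v_{i\to j}\|_2=O_P(N)$.

Up to the factor $n/(n-1)$, the entries $(k,m)=(K,K-1)$ and $(K,K)$ of $\hat v_{j\to i}$ are
$$\lambda^{K-2}\langle r,y\rangle\hat\kappa_K(x)+O_P(N),\qquad\lambda^{K-1}\langle r,y\rangle\hat\kappa_K(x)-\langle x,y\rangle\hat\kappa_K(r)+O_P(N).$$
By (A.14), $S=O_P(\|\hat v_{j\to i}\|_2+N)$. It remains to prove that $S/N\to\infty$ in probability.

Set $W_x=n^{-1/2}\tau^2\nu(x)\ell(x)$ and $W_r=n^{-1/2}\sigma^2\nu(r)\ell(r)$. On the event $H=H(x)$, we have $N=n^{-1/2}(\sigma^2+\tau^2)\,\tau\,\nu(x)$. On the same event, (A.10) gives
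$$\tau^2\le\overline{|r|^q}\,H(r)^\theta=O_P\big(H(x)^\theta\big)=O_P\big(\nu(x)^{\theta/(K-2)}\big).$$
Since $2(K-2)\ge K-1$, this implies $\tau=O_P(\ell(x))$. Also $\sigma^2\le\ell(x)$. So $\sigma^2+\tau^2=O_P(\tau\ell(x))$, and $N=O_P(W_x)$ on this event. The event $H=H(r)$ is symmetric, and hence $N=O_P(W_x+W_r)$.

If $\mathbb EX^{2K}=\infty$, then Lemma 4.3 gives $S/W_x\to\infty$. Likewise, $S/W_r\to\infty$ if $\mathbb ER^{2K}=\infty$. At least one of these cases holds. If $\mathbb EX^{2K}<\infty$, then $W_x=O_P(n^{-1/2}\tau^2)=O_P(W_r)$, and symmetrically $W_r=O_P(W_x)$ if $\mathbb ER^{2K}<\infty$. In all cases $S/N\to\infty$.

**Part (ii).** The variables $X$ and $R$ are independent with infinite supports. So the monomials $X^aR^b$ with $1\le a+b\le K$ have a finite, nonsingular covariance matrix. The map from moments to cumulants is a polynomial bijection with polynomial inverse, and all joint cumulants of orders $3,\dots,K$ vanish. By the central limit theorem, the delta method and (2.1),
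$$\sqrt n\,\big(\hat\kappa(x^{[a]},r^{[b]})\big)_{3\le a+b\le K}$$
converges in law to a nondegenerate centered Gaussian vector $\Gamma$.

View $\Gamma$ as a family of symmetric multilinear forms on the span of $X$ and $R$. Then $\sqrt n(\hat v_{i\to j},\hat v_{j\to i})$ converges in law to $(V(\Gamma),V'(\Gamma))$. The linear maps $V,V'$ are given by (2.2), with $\Gamma$ in place of $\hat\kappa$ and population covariances in place of inner products.

Let $\Gamma_0$ vanish in orders above three, and let
$$\Gamma_0(Z,Z',Z'')=\mathrm{cov}(Z,Y)\,\mathrm{cov}(Z',Y)\,\mathrm{cov}(Z'',Y).$$
Since $\mathrm{var}(Y)X-\mathrm{cov}(X,Y)Y$ is uncorrelated with $Y$, we have $V'(\Gamma_0)=0$. The entry $(3,3)$ of $V(\Gamma_0)$ is $\lambda^2\,\mathrm{var}(X)^3\,\mathrm{var}(R)\ne0$. The open set $\{\|V\|_2>\|V'\|_2\}$ is therefore nonempty, and it has positive probability under the law of $\Gamma$. The portmanteau theorem completes the proof. ∎

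*Proof of Corollary 4.5.* Theorem 3.2 gives the skeleton. Condition (3.2) implies finite moments of all orders below $4/3$, so Theorem 4.4 applies to each of the finitely many edges. ∎

In the last two examples, $K=3$, $X_1=X$ and $X_2=X+R$.

**Example A.2 (finite support).** Let $X$ and $R$ be independent uniform signs, so that $X_1$ and $X_2$ are $3$-silent. Then $\overline{x^2r}=-2\bar X\langle x,r\rangle=O_P(1/n)$, and likewise $\overline{xr^2}=O_P(1/n)$. In contrast, $\overline{x^3}=-2\bar X+2\bar X^3$. By (A.13), $\|\hat v_{1\to2}\|_2=O_P(1/n)$, while one entry of $\sqrt n\,\hat v_{2\to1}$ converges in law to $N(0,4)$. The edge is oriented consistently.

**Example A.3 (lacunary tails).** Let $n_k=2^{k!}$ for $k\ge2$. Let $J$ take each of the values $\pm n_k^{2/5}$ with probability $1/(2n_k)$, and the value $0$ otherwise. Let $X=g+J$, where $g$ and $R$ are standard Gaussian and $g,J,R$ are independent. Then $s^2:=\mathrm{var}(X)\in(1,\infty)$ and $\mathbb EX^6=\infty$.

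For $n=n_k$, with probability bounded below, $J$ takes each of the values $\pm n^{2/5}$ exactly once and takes no value of larger magnitude. Condition on this event. The other values of $J$ are independent, symmetric and bounded by $n^{o(1)}$, so those observations contribute $O_P(n^{1/2+o(1)})$ to sums of degree one or three. Consequently,
$$n^{1/5}\big(\overline{x^3},\,\overline{x^2r},\,\overline{xr^2},\,\overline{r^3}\big)\to(3\zeta,\zeta',0,0)$$
in law, where $\zeta,\zeta'$ are independent $N(0,2)$ variables. Put $\xi=3\zeta+(1-s^2)\zeta'$. By (A.13), the vectors $n^{1/5}\hat v_{1\to2}$ and $n^{1/5}\hat v_{2\to1}$ converge jointly to $s^2(\zeta',\zeta')$ and $(\xi,\xi+\zeta')$. The second is shorter whenever $|\xi/\zeta'|$ is small enough. So the orientation is inconsistent, although $X_1$ is not $3$-silent.
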